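# THE PRICE OF COMPUTABILITY IN UNIVERSAL GAMBLING

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover exhibited a gambling scheme that doubles its capital about $n-K(x)$ times on every binary string $x$ of length $n$, where $K$ is prefix complexity. The scheme is not recursive. We ask how much of this capital a program can earn under the following rules:

1) The program has at most $s$ bits and may be chosen to suit $x$;

2) It is given $n$ and unlimited time, and it need only halt on $x$;

3) It bets at even odds on each bit before seeing it, in any adaptive order.

Our main result is a converse. For a constant $c>0$ and $1\le s\le c\sqrt n/\log n$, there is a string on which every such program falls short by $cn/s$ doublings. For $s$ in this range and above a constant, a shortfall of $O((n\log s)/s)$ is always achievable. With coin tosses, and with $s\le n^{1/6}$ as well, the worst-case shortfall is $\Theta(n/s)$. The program length needed to earn Cover's capital on every string is $\sqrt n$, up to logarithmic factors.

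For programs that bet from left to right, the number of doublings that can be guaranteed on strings of complexity at most $k\le n$ is $\Theta(\min\{n,\ s(n/k)\log(2n/k)\})$, provided $s$ and $k$ exceed a constant multiple of $\log n$.

## 1. Introduction

Cover [1] gave complexity an operational meaning: a string that can be shortened by $d$ bits lets a universal gambler double his money about $d$ times. He noted that this gambler is not recursive. In this paper we find, up to logarithmic factors, what it costs to replace him by a program.

A program of about $K(x)$ bits can memorize $x$, so the question concerns shorter programs. Such a program can search for short descriptions of the data, but it does not know when to stop. If it stops too soon, it bets in ignorance. If it waits for a description that does not exist, it never bets again.

We show that an $s$-bit program can be made to face this dilemma more than $s$ times, with about $n/s$ doublings at stake each time, whatever order it uses (Theorem 4). Theorems 2 and 3 show that this is essentially the whole cost. Theorem 1 treats the left-to-right order, where programs of linear length are needed.

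Recursive betting in a chosen order was introduced by Muchnik, Semenov and Uspensky [2], following Kolmogorov and Loveland. They used the time needed to compress one part of a sequence as a time limit for compressing another, and Section 4 builds on that idea. Merkle et al. [3], Durand and Vereshchagin [4], and Bienvenu [5] showed that simple non-sequential rules select biased subsequences from compressible data. Their results concern the bias of a subsequence, while ours concern the capital earned on the whole string.

Limits on non-sequential gamblers appear in Kastermans and Lempp [6], Bienvenu et al. [7], and Petrović [8]. A recent preprint of Liu and Meng [9] separates Kolmogorov–Loveland from Martin-Löf randomness. These works ask whether capital stays bounded on an infinite sequence. We know of no earlier converse that trades program length against the shortfall from $n-K(x)$.

## 2. Preliminaries

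Logarithms are to base 2 and $n\ge2$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. We write $a\sqsubseteq y$ if $a$ is a prefix of $y$.

Let $K(x|n)$ be the prefix complexity of $x\in\{0,1\}^n$ given $n$. It differs by $O(\log n)$ from each of the complexities in [1]. Gambling programs are written in a fixed universal language whose programs form a recursive prefix-free set. The length of $p$ is $\ell(p)$.

**Definition:** A *history* is a list of positions already read, with their values. Given $n$ and a history, a program either runs forever or outputs an unread position and a rational stake $b\in[0,1]$. The capital, initially 1, is multiplied by $2b$ if that bit is 1 and by $2(1-b)$ otherwise. Let $S_p(x)$ be the capital after $n$ bets, or 0 if the play is never completed. A program is *sequential* if it reads from left to right.

**Definition:** The *shortfall* of $s$-bit programs is

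$$R(n,s)=\max_{x\in\{0,1\}^n}\ \min_{\ell(p)\le s}\ \big[\,n-K(x|n)-\log S_p(x)\,\big].$$

A program *with coins* also receives a uniform string $\zeta$ of $n^2$ bits. Its capital is $S_{p,\zeta}(x)$. We allow the choice of $p$ to depend on both $x$ and $\zeta$.

By [1, Theorem 2], a rational distribution $Q$ on a block of $m$ bits yields bets that multiply the capital by $2^mQ(y)$ on outcome $y$. From [10] we use the submodularity of $K$, which holds up to logarithmic terms, and the coding theorem: a lower semicomputable family of weights $\omega(x|z)$ with $\sum_x\omega(x|z)\le1$ satisfies $K(x|z)\le-\log\omega(x|z)+O(1)$.

We also use Bernstein's inequality. If $M$ is a sum of independent terms in $[0,b]$ and $EM\le\mu$, then

$$\Pr\{M>EM+\delta\}\le e^{-\delta^2/(3b\mu)},\qquad 0<\delta\le\mu. \tag{1}$$

The same bound, with $b=1$, holds for hypergeometric counts [11].

Finally, put $W(y)=2^{-K(y|n)}$, and let $W_t$ be recursive rational approximations increasing to $W$.

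## 3. Gambling from left to right

**Theorem 1.** Let $C\log n\le k\le n$ and put $\beta=(n/k)\log(2n/k)$.

a) Some $x$ with $K(x|n)\le k$ satisfies $\log S_p(x)=O(\beta\,\ell(p))$ for every sequential $p$.

b) If $s\ge C\log n$, every $x$ with $K(x|n)\le k$ has a sequential $p$ with $\ell(p)\le s$ and $\log S_p(x)\ge c\min\{n,\beta s\}$.

**Proof:** a) Fix an integer $m\ge2$. For a prefix $u$, let

$$\Psi(u)=\sum_p 2^{-\ell(p)}\,(\text{capital of } p \text{ after } u)^{1/m},$$

summed over programs that have bet on all of $u$ in order. Let $\Psi^+(u)$ be the part contributed by those that also bet on the next position. We build $x$ while keeping a number $\delta>0$ with $\Psi^+(u)\le2-\delta$. Initially $\delta=1$.

If $\Psi^+(u)\le2-2\delta$, double $\delta$. Otherwise run programs until those that have bet account for more than $2-2\delta$. By concavity, some next bit $a$ does not increase their sum. We append it; the comparison is between algebraic numbers and is decidable. The remaining terms of $\Psi^+(u)$ total less than $\delta$, and they grow by a factor at most $2^{1/m}\le1+1/m$. Hence $\Psi(ua)\le2-(1-1/m)\delta$, and we replace $\delta$ by $(1-1/m)\delta$.

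A doubling requires $\delta\le1$, so always $\delta\le2$. There are therefore at most $1+2n/m$ doublings. Their locations determine $x$, so

$$K(x|n)=O\big((n/m)\log m+\log n\big).$$

This is at most $k$ when $m$ is a large constant multiple of $\beta$. Finally, $\Psi(x)\le2$ gives $\log S_p(x)\le m(\ell(p)+1)$.

b) If $n/k$ is below a large constant, memorize $\min\{n,\lfloor cs\rfloor\}$ bits. Otherwise put

$$B=\lfloor\tfrac14\log(n/k)\rfloor,\qquad m=\lfloor Bn/(4k)\rfloor,\qquad q=\min\{\lfloor cs\rfloor,\lfloor n/m\rfloor\}\ge4.$$

Let $\phi(u)$ be minus the logarithm of the $W$-weight of the extensions of $u$. Along $x$ it is nondecreasing and stays in $[0,k]$. Hence, on some run of $q$ consecutive blocks of length $m$, it increases by at most $2kqm/n\le qB/2$.

The program lists $\lfloor\phi/B\rfloor$ at the ends of these blocks, which takes $O(q+\log n)$ bits. At least $q/2-1$ blocks have equal values at their two ends.

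In such a block, with value $a$, the program waits before each bet until some one-bit extension has enumerated weight above $2^{-(a+1)B}$. The true extension eventually does. The program stakes $3/4$ on the first one found. Its wrong guesses give disjoint subsets of a set of weight at most $2^{-aB}$, so there are at most $2^B\le m/10$ of them. The block thus yields at least $0.4m$ doublings. Elsewhere the program bets evenly. ∎

**Remark:** Theorem 1 is a quantitative finite counterpart of two results on infinite sequences. Complexity $O(\log n)$ can always be exploited by a partial recursive sequential gambler (Merkle [12]), while slightly larger complexity cannot (Muchnik; see [2, 7]). For $k=n/2$, part (a) shows that Cover's capital requires a sequential program of length $\Omega(n)$.

## 4. Achieving the goal in a chosen order

Divide the positions into blocks $B_1,\dots,B_N$. For a set $I$ of blocks, let $W[I]$ be the weight of the strings that agree with $x$ on $I$, and put $\phi(I)=-\log W[I]$. Let $\eta=\lceil n/N^2\rceil$, and suppose that integers $a(I)$ satisfy

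$$\phi(I)<\eta\,a(I)\le\phi(I)+\epsilon .$$

Let $\tau(I)$ be the first $t$ with $W_t[I]\ge2^{-\eta a(I)}$. A program that has read $I$ and knows $a(I)$ can compute $\tau(I)$.

Now suppose that $j\in I$, $i\notin I$, and

$$\tau(I+i-j)\le\tau(I). \tag{2}$$

The program sets $t=\tau(I)$ and bets on block $i$ with the conditional distribution of $W_t$ given the blocks $I-j$. Its capital is multiplied by $2^{|B_i|}W_t[I+i-j]/W_t[I-j]$. By Eq. (2), the number of doublings is at least

$$|B_i|-\phi(I+i-j)+\phi(I-j)-\epsilon. \tag{3}$$

**Theorem 2.** For $2\le N\le n$, every $x$ has a program of length $O(N\log N)$ with

$$\log S_p(x)\ge n-K(x|n)-2n/N-N.$$

Hence $R(n,s)=O((n\log s)/s)$ for $C\le s\le\sqrt n$.

**Proof:** We may assume $K(x|n)\le n$, since otherwise even bets suffice. Use blocks of nearly equal size and take $a(I)=\lfloor\phi(I)/\eta\rfloor+1\le N^2+1$, so that $\epsilon=\eta$.

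Choose the order backwards. Let $I_N$ contain all blocks, and let $I_r$ be an $r$-element subset of $I_{r+1}$ with the largest $\tau$. Write $I_1=\{j\}$. Then Eq. (2) holds at every step from $I_r$ to $I_{r+1}$, with this same $j$.

The program lists the order and the numbers $a(I_r)$. It reads block $j$ with even bets. The bounds (3) then telescope to at least

$$n-|B_j|-\phi(I_N-j)-(N-1)\eta.$$

Since $\phi(I_N-j)\le K(x|n)$, the theorem follows. ∎

**Corollary:** $R(n,s)\le0$ for $s\ge C\sqrt{n\log n}$.

**Proof:** With $N=\lceil\sqrt{n/\log n}\rceil$, Theorem 2 loses at most $m=O(\sqrt{n\log n})$ doublings. If $K(x|n)\le2m$, memorize $x$. Otherwise include in the program the first $2m$ bits $u$ of a shortest description of $x$. Apply the same proof with $W(y)=2^{-K(y|n,u)}$, noting that $K(x|n,u)\le K(x|n)-2m+O(1)$. ∎

**Theorem 3.** Let $C\le s\le n^{1/6}$. For every $x$ and at least nine tenths of the coin strings $\zeta$, some program with $\ell(p)\le s$ achieves

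$$\log S_{p,\zeta}(x)\ge n-K(x|n)-O(n/s).$$

**Proof:** Let $N$ be a power of 2 of order $cs$. Use the coins to assign positions to blocks independently. Call the assignment $\Pi$, and use $W(y)=2^{-K(y|\Pi)}$.

Let $x_I$ be $x$ with the bits outside $I$ set to zero. By the coding theorem, $\phi(I)=K(x_I|\Pi)+O(N)$. Put $g(r)=E\,K(x_{\{1,\dots,r\}}|\Pi)$. Relabelling blocks shows that $E\,K(x_I|\Pi)=g(|I|)+O(N\log N)$.

Moving one position changes $K(x_I|\Pi)$ by $O(\log n)$, and $\eta\ge n^{2/3}$. By the bounded differences inequality, a deviation above $\eta$ has probability at most $2\exp(-cn^{1/3}/\log^2n)$. So, with probability at least $0.9$, we have $|\phi(I)-g(|I|)|\le2\eta$ for all $2^N$ sets $I$, and all blocks have size at most $2n/N$. We may then take $a(I)=\lceil g(|I|)/\eta\rceil+3$ and $\epsilon=6\eta$.

The first differences of $g$ lie in $[-\eta,\ n/N+\eta]$. By submodularity, its second differences are at most $\eta$. The absolute second differences of $\lceil g/\eta\rceil$ therefore sum to $O(N)$, so all the numbers $a(I)$ can be described in $O(N)$ bits.

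To obtain $I_r$ from $I_{r+1}$, consider only the two largest indices. Delete the one whose deletion leaves the larger $\tau$, and use the other as $j$ in Eq. (2). This order takes $N$ bits to describe. The bounds (3) sum to at least $n-g(N-1)-O(n/N)$, and $g(N-1)\le K(x|n)+O(\eta)$. ∎

## 5. The converse

**Theorem 4.** Let $1\le s\le c\sqrt n/\log n$. There is an $x\in\{0,1\}^n$ such that, for more than half of the coin strings $\zeta$, every program with $\ell(p)\le s$ satisfies

$$\log S_{p,\zeta}(x)\le n-K(x|n)-cn/s.$$

In particular, $R(n,s)\ge cn/s$.

The proof occupies this section and the next. We announce simple strings in a list arranged as a tree, and $x$ is the last one announced. At each level a gambler must decide whether to wait for a part of the list that may never come.

The difficulty is to make him face the levels one at a time. We divide the positions into columns, each carrying information about every level. A gambler who brought many columns just to the point of revealing something could skip levels. We prevent this by hiding that point in each column.

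Put

$$N=5s+50,\quad v=\lceil10^4\log n\rceil,\quad t_i=2iv,\quad L=2(N+1)v,\quad \gamma=\lceil10\log n\rceil,$$

$$\kappa=\lfloor n/L\rfloor,\quad w=\lfloor\kappa/(2\cdot10^6N)\rfloor,\quad \Theta=10^6Nw,\quad A=\lfloor wNv/10\rfloor.$$

For small $c$ we have $w\ge C\log n$, with $C$ as large as we please. Also $\Theta+Nw+\gamma\le\kappa$ and $A=\Omega(n/s)$.

### A finite game

We use the game method for complexity lower bounds [13].

At each move the House names a string $x$ and a positive weight $\omega$. Weights are multiples of $4^{-n}\Theta^{-L}$, and their total is at most 1.

The Team has one member for each pair $(p,\zeta)$ with $\ell(p)\le s$. A member is a table, initially empty, that assigns to histories an unread position and a stake in $\{0,1/n,\dots,1\}$. After each House move the Team may add entries, but it may not change old ones. It loses unless, for at least half of the $\zeta$, some member $(p,\zeta)$ now completes its play on $x$ with capital at least $2^{n-A}\omega$.

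**Lemma 1.** If the Team has no winning strategy, Theorem 4 holds.

**Proof:** The game is finite. So the House has a winning strategy, and one can be found from $n$ and $s$ by exhaustive search.

Any stake $b$ can be rounded to a multiple $b'$ of $1/n$ with $b'\ge(1-1/n)b$ and $1-b'\ge(1-1/n)(1-b)$. Over a whole play this costs at most a factor 4.

Run the House strategy against the actual programs. After each move, run all programs on all inputs in parallel, entering their rounded outputs in the tables, until the demand is met. Since the House wins, some demand $(x,\omega)$ is never met.

The weights named are enumerable from $n$ and $s$, so $K(x|n)\le-\log\omega+O(\log n)$. For more than half of the $\zeta$, every program of length at most $s$ therefore has

$$\log S_{p,\zeta}(x)\le n-K(x|n)-A+O(\log n).\qquad∎$$

### A random list

Split the positions into $L$ *columns*, each of size at least $\kappa$. For column $j$, fix a permutation $h_j$ of its possible contents such that

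$$\#\{y\in Q:\ a\sqsubseteq h_j(y)\}\le(1+n^{-4})\,2^{e-|a|} \tag{4}$$

for every subcube $Q$ with $e$ free positions and every word $a$ with $|a|\le e-\gamma$. A random permutation works, by Eq. (1) and a union bound over $2^{O(n)}$ pairs $(Q,a)$.

These maps are approximate versions of the resilient functions of [14]. The layering below resembles a generalized concatenated code.

Take an ordered tree of height $N$. A node of level $i-1$ has first $2^{w(t_i+v)+\gamma}$ *light* children and then $2^{wt_i+\gamma}$ *heavy* children. A random descent chooses each family with probability $1/2$ and then a uniform child in that family. Let $q(J)$ be the probability of reaching the leaf $J$. The tree has at most $2^n$ nodes, and $q(J)\ge2^{-n}$.

Give each nonroot node an independent uniform *label* consisting of $L$ words of $w$ bits. Let $\theta\in\{0,\dots,\Theta-1\}^L$ be a vector of *offsets*. For a node $u$, let $a_j(u)$ consist of $\theta_j$ zeros followed by the $j$th words of the labels on the path to $u$.

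Say that $x$ *fits* $(\theta,J)$ if, for each $j$, the image of its $j$th column under $h_j$ begins with $a_j(J)$. Define

$$Z_*=2^{\sum_j(\theta_j+Nw)}\cdot\mathbf 1\{x\text{ fits }(\theta,J)\}.$$

The House goes through the leaves in order. In *round* $J$ it names, for each $\theta$, all fitting strings, with weights

$$\omega=q(J)\,\Theta^{-L}\,2^{-n}Z_*. \tag{5}$$

These weights sum to 1. The moves of round $J$ depend only on the labels on the path to $J$.

Under $P_0$, let the labels, $\theta$, $J$ and $x$ be independent, with $J\sim q$ and the rest uniform. Let $P$ be the probability measure with density $Z_*$ with respect to $P_0$.

Fix any deterministic Team strategy. A member *wins* if its table at the end of round $J$ completes the play on $x$ with capital at least $2^{n-A}\omega$.

**Lemma 2.** Each member wins with $P$-probability less than $2^{-s-2}$.

There are fewer than $2^{s+1}$ programs. By Lemma 2, the expected fraction of coin strings with a winning member is below $1/2$. Every Team strategy therefore loses against some list, and Lemma 1 applies. It remains to prove Lemma 2.

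## 6. Analysis of one gambler

### Exposure

Consider a history that leaves $e_j$ positions of column $j$ unread. Call the column *$i$-exposed* if

$$e_j<\theta_j+iw+\gamma.$$

Let $Y_i$ be the number of $i$-exposed columns, for $0\le i\le N$. All $Y_i$ begin at 0 and end at $L$. Reading a bit increases at most one of them, by 1.

For a node $u$ of level $k$, let $n_j$ count the contents of column $j$ that agree with the history and whose image begins with $a_j(u)$. Define

$$Z=\prod_{j\ k\text{-exposed}}2^{|a_j(u)|-e_j}\,n_j .$$

Then $Z=1$ at the root with nothing read, and $Z=Z_*$ at the leaf $J$ with everything read. It depends on $\theta$ only through the set of $k$-exposed columns and their offsets.

The counts $n_j$ add up over the two values of a bit, and over the values of the next label word. Together with Eq. (4), applied when a column becomes exposed, this gives four facts whenever $Z>0$.

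i) Reading a bit multiplies $Z$ by a factor whose mean over the two values is at most $1+n^{-4}$.

ii) Passing to a child multiplies $Z$ by a factor whose mean over the child's label is at most $(1+n^{-4})^L$.

iii) An exposed column has $n_j\le(1+n^{-4})2^{\gamma}$. This is trivial if $e_j<\gamma$. Otherwise apply Eq. (4) to the first $e_j-\gamma$ bits of $a_j(u)$.

iv) Passing from level $k$ to level $i$ multiplies $Z$ by at most $2\cdot2^{w(Y_{k+1}+\cdots+Y_i)}$. Indeed, an exposed column contributes at most $2^w$ per level, and by (iii) a newly exposed column contributes at most $(1+n^{-4})2^w$.

Define the *depth* $d$ to be the largest $i\in\{0,\dots,N\}$ that maximizes $\sum_{l=1}^i(Y_l-t_l)$. These sums are integers, and a read raises at most one term, by 1. Hence the depth never decreases. Moreover, just after it jumps from $d$ to $d'$,

$$\sum_{l=d+1}^{i}(Y_l-t_l)\le0\quad(d<i\le d'),\qquad\text{with equality at }i=d'. \tag{6}$$

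### The exploration

Fix a member. We reveal the random variables gradually, keeping a current ancestor $u$ of $J$, of level $k$. Initially $u$ is the root.

To make a *read*, inspect rounds in order, only as far as needed to find the table entry for the current history. Inspecting a round reveals the labels on its path. Then reveal the requested bit of $x$. If no entry ever appears, the exploration fails and the member does not win.

A *descent* reveals further ancestors of $J$ and their labels. After each read we apply these rules.

1) If $d=k$, make no descent.

2) If $d\ge k+2$, descend to level $d$. The levels so entered form an *irregular group*.

3) If $d=k+1$ and $Y_{k+1}=t_{k+1}+v$, descend one level. Call this level *late*.

4) If $d=k+1$ and $Y_{k+1}<t_{k+1}+v$, look for the next entry only in rounds preceding the heavy children of $u$. If it is not there, or if a later round has already been inspected, descend one level. Call this level *early*. Otherwise make the next read.

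Before each read, $d$ is $k$ or $k+1$. When it first becomes $k+1$, Eq. (6) gives $Y_{k+1}=t_{k+1}$. A completed exploration ends at level $N$.

On a winning play every early level is heavy. Otherwise the member would need an entry made after round $J$.

Call a descent from level $k$ to level $k'$ *legal* if one of the following holds:

(I) $\sum_{l=k+1}^i(Y_l-t_l)\le0$ for $k<i\le k'$.

(II) $k'=k+1$, $Y_{k+1}\le t_{k+1}+v$, and no label of a heavy child of $u$ has been revealed.

All our descents are legal. If the depth before the last read was $k$, Eq. (6) gives (I). If it was $k+1$, then Rule 4 found the last entry without reaching the heavy children, so the descent to $k+1$ satisfies (II). In the latter case we split a descent under Rule 2 at level $k+1$, and its second part satisfies (I).

**Lemma 3.** Let $r$ be the factor by which a step multiplies $Z$, with $r=0$ if $Z=0$. Let $0\le U\le2^{O(n)}$ depend only on $\theta$ and the data revealed before the step. Suppose that $U=0$ unless the step is a read or a legal descent. Then

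$$E_0[Ur]\le(1+n^{-2})E_0U+2^{-n^2}.$$

For one-level descents, the same holds with $r$ replaced by $2r\mathbf 1\{\text{light}\}$ or by $2r\mathbf 1\{\text{heavy}\}$.

**Proof:** For a read, use (i). For a descent, the unrevealed part of $J$ is independent of the past and of all labels. We may therefore replace $r$ by its average over descents from $u$.

Fix $\theta$, a history, a node $u$ and a level $k'$ satisfying (I), and condition on the labels on the path to $u$. Let $M_i$ be the average factor for descents from $u$ to level $i$, so that $M_k=1$.

Given the labels of levels less than $i$, the quantity $M_i$ is a sum of independent terms, one for each descendant of level $i$. By (iv) and (I), each term is at most

$$2^{-\sum_{l=k+1}^i(wt_l+\gamma+1)}\cdot2\cdot2^{w\sum_{l=k+1}^iY_l}\le2^{-\gamma}\le n^{-10}.$$

If $M_{i-1}\le2$, then (ii) bounds the conditional mean by $M_{i-1}+3n^{-3}$. By Eq. (1), we have $M_i\le M_{i-1}+4n^{-3}$ except with probability $e^{-n^4/9}$. Thus $M_{k'}\le1+n^{-2}$ outside these exceptions.

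For a single level, the same calculation bounds the contribution of each family by $\frac12(1+n^{-2})$. It also applies to the light family under (II), since that family is $2^{wv}$ times larger.

There are $2^{O(n)}$ choices of $\theta$, $u$, $k'$ and partial assignment to $x$. Since $Ur\le2^{O(n)}$, all exceptional labellings together contribute less than $2^{-n^2}$.

There remains the heavy family under (II). Its labels are unrevealed, so they are independent of the past, and (ii) applies directly. ∎

There are at most $2n$ steps. Hence a product of factors, each obeying the bound of Lemma 3, has $P_0$-mean at most 2. We set such products to zero when the exploration fails. We now make three estimates, all for completed explorations.

### Descents expose few columns

From now on, $Y_i$ denotes its value when level $i$ is entered. Let $X_i$ count the columns that are then $i$-exposed but not $(i-1)$-exposed. Put $X=\sum_iX_i$. A column is counted at most once. We claim that

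$$P\{X>L/200\}\le2^{1-N}. \tag{7}$$

The times of the descents depend on the offsets, so we first fix these times. A *script* specifies, for each level, the number of reads that precede it and whether it ends a descent. There are at most $(2n+2)^N$ scripts.

For a fixed script, make each descent immediately after the specified read. Abort if the descent is illegal. If the original exploration follows this script, then the scripted one does not abort, because it has inspected no more rounds at each descent. It also gives the same values $X_i$.

In the scripted exploration, disclose $\theta_j$ only when column $j$ becomes exposed at the current level. Before a descent, make these disclosures level by level, and then check legality. Both legality and the factors of $Z$ depend only on disclosed information. Under $P_0$, the reading order is independent of $\theta$. Given the past, the undisclosed offsets are therefore independent, and each is uniform on an initial interval of integers.

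Advancing one level exposes at most the top $w$ values of such an interval. Let $X_i'$ count the newly exposed columns with $\theta_j\ge\Theta/1000$. Each column is counted with conditional probability at most $1000w/\Theta=1/(1000N)$. So $2^{X_i'}$ has conditional mean at most $e^{L/(1000N)}$.

Combining this with Lemma 3, we obtain

$$E_0\Big[Z_*\,2^{\sum_iX_i'};\ \text{completed without abort}\Big]\le2e^{L/1000}.$$

Now apply Markov's inequality and sum over scripts:

$$P\Big\{\sum_iX_i'>3L/1000\Big\}\le2(2n+2)^N(e/8)^{L/1000}\le2^{-N}.$$

The offsets are also uniform under $P$. More than $2L/1000$ of them lie below $\Theta/1000$ with probability at most $e^{-L/3000}\le2^{-N}$. This proves Eq. (7).

Consider an irregular group $k+1,\dots,d$ of $g\ge2$ levels. The rules and Eq. (6) give $Y_{k+1}\le t_{k+1}+v$ and $Y_d\ge t_d$. So the group contributes at least $2v(g-1)-v\ge gv/2$ to $X$. Outside the event in Eq. (7), it follows that

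$$X\le Nv/50,\qquad \#\{\text{irregular levels}\}\le N/25. \tag{8}$$

### A winner is often late

Multiply $Z$ by an extra factor at each early or late level. Use $1/2$ if the level is early and light, or late and heavy. Use $3/2$ otherwise.

Whether a level is early or late is determined before the descent. By the last part of Lemma 3, the product of the extra factors has $P$-mean at most 2.

Let $H$ be the number of late heavy levels. On a winning play there are no early light levels. If Eq. (8) also holds and $H\le N/5$, the product is at least

$$(3/2)^{0.76N}\,2^{-N/5}\ge2^{N/5}.$$

Hence

$$P\{\text{the member wins, Eq. (8) holds, and }H\le N/5\}\le2^{1-N/5}. \tag{9}$$

### Lateness costs capital

Let $S$ be the member's final capital. Let $D$ be the product of the factors by which descents multiply $Z$.

Under $P_0$, each bet multiplies the capital by a factor of conditional mean 1. Applying Lemma 3 to the descents gives $E_0[SD]\le2$. Thus $E_P[SD/Z_*]\le2$, and

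$$P\{S>2^NZ_*/D\}\le2^{1-N}. \tag{10}$$

We bound $D$ from below when $x$ fits $(\theta,J)$. Every count $n_j$ is then at least 1, and it never increases during the exploration. Consider the descents one level at a time.

A level that newly exposes a column contributes a factor at least $2^{-\gamma}$ for that column. Once the column is exposed, each further level contributes $2^w$ times the ratio of its new count to its old count. By (iii), all these ratios together multiply to at least $2^{-\gamma-1}$.

When level $i$ is entered, exactly $Y_i-X_i$ columns are already exposed. Therefore

$$\log D\ge w\sum_i(Y_i-X_i)-(2\gamma+1)L.$$

Let $\xi_i=1$ if the ancestor of $J$ at level $i$ is light, and $\xi_i=0$ otherwise. Then $-\log q(J)=\sum_i(wt_i+wv\xi_i+\gamma+1)$, so

$$\log\big(q(J)D\big)\ge w\sum_i(Y_i-t_i-v\xi_i)-wX-O(L\log n). \tag{11}$$

### Proof of Lemma 2

Suppose that the member wins and that none of the events in Eqs. (7), (9) and (10) occurs. We evaluate the sum in Eq. (11).

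- An early level is heavy and has $Y_i\ge t_i$, so it contributes at least 0.
- A late light level contributes 0.
- A late heavy level contributes $v$.
- An irregular group has $\sum(Y_i-t_i)\ge0$, so it contributes at least $-v$ per level.

Using Eq. (8) and $H>N/5$, we get

$$\log\big(q(J)D\big)\ge wNv\Big(\frac15-\frac1{25}-\frac1{50}\Big)-O(L\log n).$$

By Eqs. (5) and (10),

$$S\le2^n\omega\,\frac{2^N\Theta^L}{q(J)D}\le2^n\omega\cdot2^{-0.14\,wNv+O(L\log n)}<2^{n-A}\omega.$$

The last step uses $L\le4Nv$ and $w\ge C\log n$. This contradicts winning.

The probability of winning is therefore at most $2^{2-N}+2^{1-N/5}<2^{-s-2}$. This proves Lemma 2 and Theorem 4. ∎

**Remark:** With a smaller $c$, Theorem 4 also bounds the largest capital reached during any play, completed or not. A program can be modified to bet evenly once its capital reaches $2^g$. If $g$ is restricted to multiples of $\lceil c'n/s\rceil$ for a small constant $c'$, the modified program still has length $O(s)$.

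## 7. Conclusions

Let $s^*(n)$ be the least program length that suffices to earn $2^{n-K(x|n)}$ on every string of length $n$, the program being chosen for the string. Theorem 4 and the Corollary to Theorem 2 give, for large $n$,

$$c\,\frac{\sqrt n}{\log n}\ \le\ s^*(n)\ \le\ C\sqrt{n\log n}.$$

For sequential programs the corresponding length is $\Theta(n)$. Cover's goal is essentially unchanged by a simple reordering of the bits, yet the cost of attaining it with a program depends greatly on the freedom to reorder.

For $C\le s\le c\sqrt n/\log n$, the product of program length and shortfall lies between $cn$ and $Cn\log s$. With coins it is $\Theta(n)$ for $C\le s\le n^{1/6}$. We have not determined the remaining logarithmic factors, and none of our programs comes with a bound on its running time.
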